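# A Short Proof of Renegar's Perturbation Theorem for Linear Programming

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Renegar [11] bounded the solutions of a linear program, its optimal value, and the sensitivity of that value in terms of the program's distances to primal and dual infeasibility. This paper gives a short proof of his theorem, with the same constants and in the same generality.

The proof rests on one observation. A Lagrange multiplier is easy to find if it is not required to be continuous. The rank-one perturbation with which Renegar bounds a continuous multiplier applies equally well to an arbitrary linear one, and so proves it continuous. Strong duality, dual attainment and a bound on the dual solution therefore come out of a single argument, after which the theorem takes a few lines per assertion.

We first fix notation, which is essentially that of [11].

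Let $X,Y$ be real normed spaces with continuous duals $X^*,Y^*$. Fix convex cones $C_X\subseteq X$ and $C_Y\subseteq Y$ containing the origin. In either space, $u\ge u'$ means that $u-u'$ lies in the cone. A functional is $\ge 0$ if it is nonnegative on the cone. An *instance* is a triple $d=(A,b,c^*)$, where $A:X\to Y$ is bounded and linear, $b\in Y$ and $c^*\in X^*$. Its norm is $\|d\|:=\max\{\|A\|,\|b\|,\|c^*\|\}$. The instance and its dual $d^*$ have the values

$$
\begin{aligned}
val(d)&:=\sup\{c^*x:\ x\in X,\ Ax\le b,\ x\ge0\},\\
val(d^*)&:=\inf\{y^*b:\ y^*\in Y^*,\ y^*A\ge c^*,\ y^*\ge0\}.
\end{aligned}
$$

Write $Feas(d)$ and $Feas(d^*)$ for the two feasible sets, and $Opt(d)$ for the set of maximizers. We use weak duality with an arbitrary right-hand side $\tilde b\in Y$:

$$
y^*\in Feas(d^*),\quad x\ge0,\quad Ax\le\tilde b\quad\Longrightarrow\quad c^*x\le y^*Ax\le y^*\tilde b. \tag{1.1}
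$$

Let $Pri\emptyset$ and $Dual\emptyset$ consist of the instances with $Feas(d)=\emptyset$ and $Feas(d^*)=\emptyset$, respectively, and put

$$
\rho(d):=dist(d,Pri\emptyset),\qquad \sigma(d):=dist(d,Dual\emptyset).
$$

The distance to an empty set is $\infty$, and $a/\infty:=0$. Observe that $\rho(d)$ does not depend on $c^*$, and $\sigma(d)$ does not depend on $b$.

**Theorem 1.1** (Renegar [11]). *Let $X$ be reflexive and let both cones be closed. Let $d=(A,b,c^*)$, $\rho=\rho(d)$ and $\sigma=\sigma(d)$. If $\rho>0$, the following hold.*

*(1) Some $x\in Feas(d)$ has $\|x\|\le\|b\|/\rho$.*

*(2) For every $\Delta b\in Y$ and every $x'\in Feas(A,b+\Delta b,c^*)$, some $x\in Feas(d)$ has*

$$
\|x-x'\|\le\|\Delta b\|\,\frac{\max\{1,\|x'\|\}}{\rho}.
$$

*If $\rho>0$ and $\sigma>0$, the following hold as well.*

*(3)*

$$
-\frac{\|b\|\,\|c^*\|}{\rho}\le val(d)=val(d^*)\le\frac{\|b\|\,\|c^*\|}{\sigma}.
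$$

*(4) The set $Opt(d)$ is nonempty, and each of its points satisfies*

$$
\|x\|\le\frac{\|b\|}{\sigma}\cdot\frac{\|d\|}{\rho}.
$$

*(5) Let $\Delta d=(\Delta A,\Delta b,\Delta c^*)$ have $\|\Delta d\|<\min\{\rho,\sigma\}$, and put*

$$
\beta:=\frac{\|b\|+\|\Delta b\|}{\sigma-\|\Delta d\|},\qquad
\gamma:=\frac{\|c^*\|+\|\Delta c^*\|}{\rho-\|\Delta d\|}.
$$

*Then*

$$
|val(d+\Delta d)-val(d)|\le
\|\Delta A\|\,\beta\gamma\,\frac{\|d\|}{\min\{\rho,\sigma\}}
+\|\Delta b\|\,\gamma\,\frac{\|d\|}{\sigma}
+\|\Delta c^*\|\,\beta\,\frac{\|d\|}{\rho}.
$$

Here $\min\{\rho,\sigma\}=dist(d,Pri\emptyset\cup Dual\emptyset)$. In our copy of the report [11], a plus sign precedes the factor $\|d\|/\min\{\rho,\sigma\}$ in (5). Formula (1.1) and Section 4 of that report show that the product is intended. The sum would make the assertion false (Example 5.2).

Our proof uses reflexivity and closedness only to show that a nearest feasible point and an optimal point exist. For arbitrary normed spaces and convex cones it still gives (3), (5) and the inequality in (4). It also gives (1) and (2) with any $\epsilon>0$ added to the bounds.

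The closest earlier argument is Renegar's own, which passes through eighteen auxiliary statements. It develops Duffin's asymptotic Farkas lemma, a dual version obtained through the bidual, and two asymptotic optimal values. It then excludes a duality gap by an argument with sequences, and reaches (1) and (2) through a separation lemma that twice extracts weakly convergent subsequences. None of this machinery is needed below, where four short statements suffice.

Several ideas of [11] do remain, and are proved afresh:

- the two rank-one perturbations (its Lemmas 3.1 and 3.2);
- the use of a separating functional as an objective (its Proposition 3.12);
- the one-sided sensitivity estimate (its Proposition 3.10);
- the outline of the final estimates (its Section 4).

The existence of algebraic multipliers under an interiority condition is classical; see [1], [14] and, for recent work, [6]. Lewis [9, Theorem 4.1] uses a function much like our $q$ in finite dimensions. The step we have not seen elsewhere is to derive the multiplier's *continuity* from the rank-one perturbation.

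Later work characterizes the distance to infeasibility exactly [3], [5], [7], [8], [10], [12], and extends the finite-dimensional theory to nonconic problems [4]. The approach through convex processes draws on the open mapping theorem in Banach spaces [13]. We need neither such a characterization nor an open mapping or minimax theorem, and $Y$ may be incomplete.

We use only the following textbook facts [2, Theorems 1.1 and 1.6, Corollary 3.23].

**(H1)** On a real vector space, every real-valued, subadditive, positively homogeneous function dominates a linear functional.

**(H2)** If $x'\in X$ has distance $r>0$ from a nonempty convex set $F\subseteq X$, then some $f\in X^*$ has $\|f\|=1$ and $fx\le fx'-r$ for all $x\in F$. (Separate $F$ from the open ball of radius $r$ about $x'$.) For $F=\{0\}$ this gives $fx'=\|x'\|$.

**(R)** In a reflexive space, a continuous convex function attains its minimum on every nonempty, closed, bounded, convex set.

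In Sections 2 and 3 the normed spaces and the convex cones are arbitrary.

## 2 Duality Gaps

The following proposition is all the duality theory we need.

**Proposition 2.1** *Let $d=(A,b,c^*)$ have $\rho(d)>0$ and $val(d)<\infty$. Then some $y^*\in Feas(d^*)$ satisfies*

$$
y^*b=val(d)=val(d^*),\qquad \|y^*\|\le\frac{\max\{\|c^*\|,val(d)\}}{\rho(d)}.
$$

**Proof.** Since $d$ is feasible, $v:=val(d)$ is a real number.

*Step 1: a linear multiplier.* Call a pair $(t,x)$ *admissible for* $u\in Y$ if $t>0$, $x\ge0$ and $Ax+u\le tb$. Define

$$
q(u):=\inf\{tv-c^*x:\ (t,x)\text{ is admissible for }u\}.
$$

For large $t$, the instance $(A,b-u/t,c^*)$ has a feasible point $z$, because $\rho(d)>0$. Then $(t,tz)$ is admissible for $u$, so $q(u)<\infty$. Admissible pairs can be added and multiplied by positive scalars, so $q$ is subadditive and positively homogeneous. The pairs admissible for $0$ are the pairs $(t,tz)$ with $t>0$ and $z\in Feas(d)$, so $q(0)=0$. Finally, $0\le q(u)+q(-u)$ shows that $q(u)>-\infty$.

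By (H1) there is a linear map $y:Y\to\mathbf R$ with $y\le q$. The pair $(1,0)$ is admissible for $b$, so

$$
yb\le v. \tag{2.1}
$$

If $x\ge0$ and $Ax\le\tilde b$, then $(t,x)$ is admissible for $tb-\tilde b$ for every $t>0$. Hence $t\,yb-y\tilde b\le tv-c^*x$. Letting $t\downarrow0$ gives

$$
x\ge0,\quad Ax\le\tilde b\quad\Longrightarrow\quad c^*x\le y\tilde b. \tag{2.2}
$$

*Step 2: the multiplier is bounded.* Suppose $yu=1$, and let $w>\max\{0,v\}$. Consider the instance

$$
(A-uc^*,\ b-wu,\ c^*),
$$

where $uc^*$ is the operator $x\mapsto(c^*x)u$. A feasible point $x$ would satisfy $x\ge 0$ and $Ax\le b+(c^*x-w)u$. Then (2.2) and (2.1) would give

$$
c^*x\le v+c^*x-w<c^*x.
$$

So the instance is infeasible, and $\rho(d)\le\|u\|\max\{\|c^*\|,w\}$. Let $w\downarrow\max\{0,v\}$. Applying the result to $u/(yu)$ whenever $yu\ne0$, we obtain

$$
|yu|\le\frac{\max\{\|c^*\|,v\}}{\rho(d)}\,\|u\|\qquad\text{for all }u\in Y.
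$$

Thus $y^*:=y$ lies in $Y^*$ and obeys the stated bound. In (2.2), the choice $x=0$ gives $y^*\ge0$, and the choice $\tilde b=Ax$ gives $y^*A\ge c^*$. So $y^*\in Feas(d^*)$. By (1.1) and (2.1), $v\le val(d^*)\le y^*b\le v$. $\square$

## 3 Bounds

We begin with the primal counterpart of Step 2.

**Lemma 3.1** *Let $d=(A,b,c^*)$ have $\sigma(d)>0$. Every $x\in Feas(d)$ satisfies*

$$
\|x\|\le\frac{\max\{\|b\|,-c^*x\}}{\sigma(d)}.
$$

**Proof.** Suppose $x\ne0$. By (H2), choose $f\in X^*$ with $fx=1$ and $\|f\|=1/\|x\|$. For $w>\max\{0,-c^*x\}$ we have

$$
(A-bf)x\le0,\qquad (c^*+wf)x>0.
$$

By (1.1) with $\tilde b=0$, the instance $(A-bf,\ b,\ c^*+wf)$ has an infeasible dual. Hence $\sigma(d)\le\max\{\|b\|,w\}/\|x\|$. Let $w\downarrow\max\{0,-c^*x\}$. $\square$

The next two estimates apply weak duality to the multiplier of Proposition 2.1.

**Proposition 3.2** *Let $d=(A,b,c^*)$ have $\rho(d)>0$, and let $x'\ge0$ satisfy $Ax'\le b+\Delta b$. Then*

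$$
dist(x',Feas(d))\le\|\Delta b\|\,\frac{\max\{1,\|x'\|\}}{\rho(d)}.
$$

**Proof.** Call the distance $r$ and suppose $r>0$. Take $f$ from (H2) with $F=Feas(d)$. Then

$$
val(A,b,f)\le fx'-r\le\|x'\|,\qquad \rho(A,b,f)=\rho(d).
$$

Proposition 2.1, applied to $(A,b,f)$, gives a dual feasible $y^*$ with $y^*b\le fx'-r$ and $\|y^*\|\le\max\{1,\|x'\|\}/\rho(d)$. By (1.1),

$$
fx'\le y^*(b+\Delta b)\le fx'-r+\|y^*\|\,\|\Delta b\|.
$$

Thus $r\le\|y^*\|\,\|\Delta b\|$. $\square$

**Proposition 3.3** *For $i=1,2$, let $d_i=(A_i,b_i,c_i^*)$ have $\rho(d_i)>0$ and $\sigma(d_i)>0$. Put*

$$
\xi:=\frac{\max\{\|b_2\|,-val(d_2)\}}{\sigma(d_2)},\qquad
\eta:=\frac{\max\{\|c_1^*\|,val(d_1)\}}{\rho(d_1)}.
$$

*Then*

$$
val(d_2)-val(d_1)\le\|A_2-A_1\|\,\xi\eta+\|b_2-b_1\|\,\eta+\|c_2^*-c_1^*\|\,\xi.
$$

**Proof.** Both instances are primal and dual feasible, so both values are finite. Take $y^*$ from Proposition 2.1 for $d_1$, so that $y^*b_1=val(d_1)$ and $\|y^*\|\le\eta$. Every $x\in Feas(d_2)$ satisfies $A_1x\le b_2-(A_2-A_1)x$. By (1.1), $c_1^*x\le y^*b_2-y^*(A_2-A_1)x$, that is,

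$$
c_2^*x-val(d_1)\le-y^*(A_2-A_1)x+y^*(b_2-b_1)+(c_2^*-c_1^*)x.
$$

Let $x$ run through a sequence in $Feas(d_2)$ with $c_2^*x\to val(d_2)$. Lemma 3.1 gives $\limsup\|x\|\le\xi$, and the estimate follows. $\square$

## 4 Proof of Theorem 1.1

**Assertions (1) and (2).** The set $Feas(d)$ is nonempty, closed and convex. By (R), applied to its intersection with a large closed ball about $x'$, it contains a point nearest to $x'$. Proposition 3.2 now gives (2). Assertion (1) is the case $x'=0$, $\Delta b=-b$.

From here on, $\rho>0$ and $\sigma>0$. In particular, $v:=val(d)$ is finite.

**Assertion (3).** Proposition 2.1 gives $v=val(d^*)$. If $v<0$, its multiplier has $\|y^*\|\le\|c^*\|/\rho$, so $v=y^*b\ge-\|b\|\|c^*\|/\rho$. If $x$ is feasible and $c^*x>0$, Lemma 3.1 gives $\|x\|\le\|b\|/\sigma$, so $c^*x\le\|b\|\|c^*\|/\sigma$. These two facts prove (3).

**Infinite distances.** If $\sigma=\infty$, Lemma 3.1 gives $Feas(d)=\{0\}$. If $\rho=\infty$, every instance $(0,\tilde b,0)$ is feasible, so $C_Y=Y$ and $Feas(d)=C_X=Feas(A,0,c^*)$. Lemma 3.1 for $(A,0,c^*)$ then shows that $0$ is the only feasible point with $c^*x\ge0$.

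In both cases $Opt(d)=\{0\}$ and $val(d)=0$. The same reasoning applies to $d+\Delta d$ in (5), so (4) and (5) hold.

We may therefore suppose that $Pri\emptyset$ and $Dual\emptyset$ are nonempty. Both sets are invariant under positive scaling, so the zero instance lies in the closure of each. Together with (3), this gives

$$
\frac{\|d\|}{\rho}\ge1,\qquad \frac{\|d\|}{\sigma}\ge1,\qquad
-\|b\|\frac{\|d\|}{\rho}\le v\le\|c^*\|\frac{\|d\|}{\sigma}. \tag{4.1}
$$

**Assertion (4).** The set $\{x\in Feas(d):c^*x\ge v-1\}$ is nonempty, closed and convex, and it is bounded by Lemma 3.1. Hence $Opt(d)\ne\emptyset$ by (R). For $x\in Opt(d)$, Lemma 3.1 and (4.1) give

$$
\|x\|\le\frac{\max\{\|b\|,-v\}}{\sigma}\le\frac{\|b\|}{\sigma}\cdot\frac{\|d\|}{\rho}.
$$

**Assertion (5).** Label the instances $d$ and $d+\Delta d$ as $d_1,d_2$ in such a way that $val(d_1)\le val(d_2)$. Then $val(d_1)\le v\le val(d_2)$. The triangle inequality gives $\rho(d_i)\ge\rho-\|\Delta d\|>0$ and $\sigma(d_i)\ge\sigma-\|\Delta d\|>0$. By (4.1), the numbers in Proposition 3.3 therefore satisfy

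$$
\xi\le\frac{\max\{\|b\|+\|\Delta b\|,\,-v\}}{\sigma-\|\Delta d\|}\le\beta\,\frac{\|d\|}{\rho},
\qquad
\eta\le\frac{\max\{\|c^*\|+\|\Delta c^*\|,\,v\}}{\rho-\|\Delta d\|}\le\gamma\,\frac{\|d\|}{\sigma}.
$$

The middle expressions also show that $\xi\le\beta$ if $v\ge0$, and that $\eta\le\gamma$ if $v\le0$. Either way,

$$
\xi\eta\le\beta\gamma\,\frac{\|d\|}{\min\{\rho,\sigma\}}.
$$

Inserting the bounds on $\xi\eta$, $\eta$ and $\xi$ into Proposition 3.3 proves (5). $\square$

## 5 Examples

Neither example is needed for the proof. The first shows that Step 2 of Proposition 2.1 must perturb the operator: feasibility for all right-hand sides does not by itself yield a continuous multiplier.

**Example 5.1** Let $X=\ell_2$, and let $Y$ be the same vector space with the norm $\sup_n|u_n|/n$. Take $C_X=X$, $C_Y=\{0\}$, $A$ the identity, $b=0$ and $c^*x=\sum_n x_n/n$.

Every right-hand side is feasible and $val(d)=0$, so Step 1 applies. Implication (2.2) forces $yu=\sum_n u_n/n$. This functional takes the value $N$ at $(1,2,\dots,N,0,\dots)$, which is a unit vector of $Y$. It is therefore unbounded, and $d^*$ is infeasible.

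The second example concerns the reading of assertion (5).

**Example 5.2** Let $X=Y=\mathbf R$, with both cones equal to $[0,\infty)$. An instance $(a,b,c)$ is primal infeasible exactly when $a\ge0>b$, and dual infeasible exactly when $a\le0<c$. So $d=(1,10,10)$ has $\rho=10$, $\sigma=1$ and $\|d\|=10$.

The perturbation $\Delta d=(-\tfrac12,0,0)$ raises the value from $100$ to $200$. Here $\beta=20$ and $\gamma=20/19$, so the bound in (5) is $2000/19\approx105.3$. With a plus sign before $\|d\|/\min\{\rho,\sigma\}$, it would be $200/19+10<21$, which is less than the actual change.
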